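# Estimating the directed information rate from unbinned spike trains: universal consistency, a sharp integrability threshold, and Gaussian limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed information measures how much one neural signal helps to predict another. Quinn, Coleman, Kiyavash and Hatsopoulos gave a strongly consistent estimator of its rate for binned spike trains that are stationary, ergodic, Markov, and described by a generalized linear model (GLM). We construct a minimum description length estimator that uses exact spike times, and prove three properties.

(a) It is strongly consistent for every stationary ergodic recording in which the intensity $\lambda'$ of the target neuron, computed without the source signal, satisfies $\mathrm E[\lambda'\log^+\lambda']<\infty$. The source may be a spike train or an analog signal, and the rate may be infinite.

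(b) Under any weaker moment condition on $\lambda'$, no estimator is consistent, even for processes with finite memory.

(c) Consider finite stationary GLM networks with absolute refractory periods, positive locally Lipschitz links, and kernels of bounded variation that are $O(t^{-\gamma})$ for some $\gamma>2$. Neurons may be unrecorded. For a recording of length $T$, the error is asymptotically Gaussian at the optimal order $T^{-1/2}$ when the rate is positive, and of smaller order when it is zero.

The estimator is a finite search, but we do not claim that it is computationally efficient.

**Keywords** Causality; Point processes; Directed information; Minimum description length

## 1 Introduction

Electrode arrays report the firing times of many neurons with sub-millisecond precision, often together with field potentials and behavioral signals. A basic question about such data is whether the past of one signal improves the prediction of a neuron's spikes, and by how much. The directed information rate answers it.

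Quinn et al. (2011, Theorem 2) proved that this rate can be estimated with almost sure convergence. They divide time into bins and assume that the binned pair is stationary and ergodic, that it is Markov of finite order, and that the target follows a GLM with known basis functions. Jiao et al. (2013) removed the last two assumptions for finite alphabets in discrete time. In both results the quantity estimated depends on the bin width. To our knowledge, no estimator of the continuous-time rate has been proved consistent for general ergodic spike trains, and none has a known limit distribution.

This paper supplies both. The binning, the Markov property and the GLM are replaced by one moment condition (Theorem 1), and that condition cannot be weakened (Theorem 2). For a nonparametric class of refractory GLM networks with infinite memory and hidden neurons, the same estimator obeys a central limit theorem (Theorem 3).

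Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 defines the rate. Section 5 gives the estimator, the theorems and confidence intervals. Section 6 treats networks. The longer proofs are in the appendices.

## 2 Definitions and notations

Logarithms are natural.

– A *signal* is a spike train (a simple point process on $\mathbb R$ with finite mean rate) or a real process with right-continuous paths and left limits. All signals are jointly stationary under a measurable flow of time shifts $\theta_t$.

– A *recording* $V$ is a finite list of signals containing the target spike train $Y$. It is observed on $(0,T]$. The $\sigma$-algebras $\mathcal F^V_t$ and $\mathcal F^V_{t-}$ are generated by $V$ on $(-\infty,t]$ and on $(-\infty,t)$.

– The *features* at time $t$ are the counts $N[t-u,t-v)$ of the spike trains in $V$, and the left limits at $t-v$ of its analog signals, for rational $u>v\ge0$. They are adapted and left-continuous, hence predictable. They generate $\mathcal F^V_{t-}$.

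– The *Palm measure* of $Y$ is the finite measure $\nu(A)\triangleq\mathrm E\int_{(0,1]}1_A\circ\theta_t\,Y(dt)$. For $f\ge0$, Campbell's formula states that
$$\mathrm E\int f(t,\theta_t\omega)\,Y(dt)=\iint f(t,\omega)\,\nu(d\omega)\,dt .$$
Under ergodicity, $T^{-1}\int_{(0,T]}f\circ\theta_t\,Y(dt)\to\int f\,d\nu$ a.s. and in $L^1$ for $f\in L^1(\nu)$ (Baccelli and Brémaud 2003, Chapter 1).

– Suppose $\nu\ll\mathrm P$ on $\mathcal F^V_{0-}$. The density $\lambda_0^V$ is a Borel function of the features, so $\lambda^V_t\triangleq\lambda_0^V\circ\theta_t$ is predictable. For $A\in\mathcal F^V_s$, Campbell's formula gives
$$\mathrm E\big[1_AY(s,u]\big]=\int_s^u\nu(\theta_tA)\,dt=\mathrm E\Big[1_A\int_s^u\lambda_t^V\,dt\Big].$$
Thus $\lambda^V$ is the *conditional intensity* of $Y$ given $V$. We then say that $\lambda^V$ exists.

– Following Papangelou (1978), the *entropy rate* of $Y$ causally conditioned on $V$ is
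$$\mathcal H_V\triangleq\mathrm E\big[\lambda^V_0(1-\log\lambda_0^V)\big]\in[-\infty,1].$$
We set $\mathcal H_V=-\infty$ if $\lambda^V$ does not exist.

– The negative log likelihood of a candidate intensity $\mu$ is
$$\Lambda_T(\mu)\triangleq\int_0^T\mu_t\,dt-\int_{(0,T]}\log\mu_t\,Y(dt).$$
We write $\Lambda^i_T$ when the target is neuron $i$.

– We use the *likelihood formula* of Jacod (1975). Let finitely many spike trains without common spikes have bounded intensities $\lambda^i$ in the filtration generated by themselves and an initial $\sigma$-algebra $\mathcal G$. Then their conditional law on $(0,T]$ given $\mathcal G$ has density $\prod_i\exp\{T-\Lambda_T^i(\lambda^i)\}$ with respect to independent unit Poisson processes.

## 3 Previous approaches to estimating directed information

### 3.1 Discrete time

The estimators of Jiao et al. (2013) include one that is consistent for all stationary ergodic finite-alphabet pairs. Kontoyiannis and Skoularidou (2016) obtained Gaussian and $\chi^2$ limits for the plug-in estimator of the rate when both the pair and the target are Markov. Schamberg and Coleman (2019) showed how restrictive the condition on the target is. Santana and Ferreira (2026) proved concentration bounds for finite-alphabet chains with unbounded memory, under coupling and mixing conditions. Applied to spike trains, all of these require binning.

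### 3.2 Continuous time

The continuous-time quantity was developed by Weissman et al. (2013) and, as transfer entropy, by Spinney et al. (2017) and Cooper and Edgar (2019). The closest estimator is that of Shorten et al. (2021). It uses nearest neighbors to compare histories seen at spikes with histories seen at arbitrary times, as we compare $\nu$ with $\mathrm P$. However, it represents a history by a fixed number of interspike intervals. Duverger and Rousseau (2026) give semiparametric limit theory for observed linear Hawkes networks with bounded memory.

### 3.3 Ideas used here

Ryabko (2009) and Dębowski (2023) estimate the differential entropy rate of a sequence. They use quantized models for the upper bound and a likelihood ratio inequality for the lower bound. Theorem 1 carries that scheme over to causal conditioning in continuous time.

Theorem 2 places much information on rare events, a familiar device in entropy estimation (Antos and Kontoyiannis 2001). It also hides dependence in the fine scale of a conditioning variable (Shah and Peters 2020; see also Sutherland 2026). Theorem 3 uses the trade-off between approximation and description length of Barron and Cover (1991).

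## 4 Directed information in continuous time

Let $X$ be the source signal and $W$ a possibly empty list of other signals. Write $\lambda'$ for the intensity of $Y$ given $(Y,W)$, and $\lambda$ for its intensity given $(Y,W,X)$. Suppose that $\lambda'$ exists. The causally conditioned directed information rate is
$$\mathcal I=\mathcal I(X\to Y\|W)\triangleq\mathrm E\Big[\lambda_0\log\frac{\lambda_0}{\lambda_0'}\Big], \tag{1}$$
with $\mathcal I=\infty$ if $\lambda$ does not exist. The latter happens, for example, when $Y$ is a delayed copy of a Poisson train $X$.

When $\lambda$ exists, $\lambda_0'=\mathrm E[\lambda_0\mid\mathcal F^{(Y,W)}_{0-}]$. Hence $\mathcal I\ge0$, with equality exactly when $\lambda_0=\lambda'_0$ a.s. Also $T\mathcal I$ is the mean of the log likelihood ratio
$$S_T\triangleq\Lambda_T(\lambda')-\Lambda_T(\lambda).$$
The two likelihoods are those in Eqs. (12) and (13) of Quinn et al. (2011), before discretization and with the whole past as history.

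If $\mathcal H_{(Y,W)}$ is finite, then
$$\mathcal I=\mathcal H_{(Y,W)}-\mathcal H_{(Y,W,X)}. \tag{2}$$
Indeed, if $\lambda$ exists then $\mathrm E[\lambda_0|\log\lambda_0'|]=\mathrm E[\lambda_0'|\log\lambda_0'|]<\infty$, so the logarithm in (1) can be split. Otherwise both sides are infinite.

## 5 Estimation

### 5.1 Models and the estimation procedure

A *predictor* is a bounded nonnegative predictable process computed from the recording after time $0$. We use a countable dictionary with two kinds of entries.

A *table* compares finitely many features with finitely many rational thresholds, and assigns a positive rational value to each outcome. It equals $1$ until all its features have become observable.

The second kind is used when $V$ consists only of spike trains. A *GLM network* consists of neurons $N^1,\dots,N^m$ without common spikes, whose intensities given the past of the whole network are
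$$\lambda^i_t=1\{N^i[t-\delta_i,t)=0\}\;\psi_i\Big(\sum_{j=1}^m\int_{(-\infty,t)}h_{ij}(t-s)\,N^j(ds)\Big). \tag{3}$$
Here $\delta_i>0$ is a refractory period, $\psi_i>0$ is a link and $h_{ij}$ is a kernel. This is an age-dependent Hawkes process (Raad et al. 2020). The link $e^{\alpha_0+u}$ gives the continuous-time form of the spike train model of Quinn et al.

In a *step network*, the links and kernels are step functions with finitely many pieces, the kernels have bounded support, and all parameters are rational. Start it from an empty past at time $0$, and identify its first $|V|$ neurons with $V$. Its predictor is a fixed version of the intensity of $Y$ given the past of $V$, under this network's law.

Encode the entries by a prefix code that lists their parameters as self-delimiting integers. Let $\ell(\mu)$ be the code length in nats. Then $\sum_\mu e^{-\ell(\mu)}\le1$, and a network with $k$ parameters of at most $j$ bits each has length $O(kj)$.

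The procedure is as follows.

1. For $V=(Y,W)$ and for $V=(Y,W,X)$, compute
$$\widehat{\mathcal H}_{V,T}\triangleq\frac1T\min_{\mu:\ \ell(\mu)\le T}\big\{\Lambda_T(\mu)+\ell(\mu)\big\}.$$
2. Report $\widehat{\mathcal I}_T\triangleq\widehat{\mathcal H}_{(Y,W),T}-\widehat{\mathcal H}_{(Y,W,X),T}$.

Each minimum is over a finite set. We take $T\ge\ell(1)$, so that the set contains the constant table $1$.

### 5.2 Strong consistency

– **Assumption 1:** $(X,Y,W)$ is stationary and ergodic.

– **Assumption 2:** $\lambda'$ exists and $\mathrm E[\lambda_0'\log^+\lambda_0']<\infty$.

Assumption 2 says that $\mathcal H_{(Y,W)}$ is finite. It does not involve $X$, and it places no limit on memory.

**Lemma 1** *For a table $\mu$, let $\mu_0$ be its value on the features at time $0$. Then*
$$\inf_{\text{tables}}\Big\{\mathrm E\mu_0-\int\log\mu_0\,d\nu\Big\}=\mathcal H_V .$$

**Lemma 2** *Suppose $\lambda^V$ exists. For each predictor $\mu$, the process $\exp\{\Lambda_t(\lambda^V)-\Lambda_t(\mu)\}$ is an $\mathcal F_t^V$-supermartingale. It is a local martingale if $\mu$ vanishes wherever $\lambda^V$ does. The same holds for every bounded nonnegative $\mathcal F_t^V$-predictable $\mu$. Moreover, there is an integrable $\xi\ge0$ such that, a.s. for all $T$,*
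$$T\widehat{\mathcal H}_{V,T}\ge\Lambda_T(\lambda^V)-\xi. \tag{4}$$

Appendix A proves both lemmas.

**Theorem 1** *Under Assumptions 1 and 2, $\widehat{\mathcal I}_T\to\mathcal I\in[0,\infty]$ almost surely. If $\mathcal I<\infty$, the convergence also holds in $L^1$.*

*Proof* Let $V$ be either recording.

1. For each table, the ergodic theorem gives $\Lambda_T(\mu)/T\to\mathrm E\mu_0-\int\log\mu_0\,d\nu$ a.s. There are countably many tables, and each eventually enters the minimum. By Lemma 1, $\limsup\widehat{\mathcal H}_{V,T}\le\mathcal H_V$ a.s. This settles the case $\mathcal H_V=-\infty$.

2. If $\mathcal H_V$ is finite, then $\log\lambda_0^V\in L^1(\nu)$. So $\Lambda_T(\lambda^V)/T\to\mathcal H_V$ a.s. and in $L^1$. By (4), $\widehat{\mathcal H}_{V,T}\to\mathcal H_V$ a.s.

3. In that case, (4) and the bound $\widehat{\mathcal H}_{V,T}\le1+\ell(1)/T$ give uniform integrability, hence convergence in $L^1$.

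4. By Assumption 2, $\mathcal H_{(Y,W)}$ is finite. Subtract the two limits and use (2). ∎

**Binned data as a special case.** Let $(X_i,Y_i)$ be stationary and ergodic, with $Y_i\in\{0,1\}$ and $X_i$ real. Lay out unit bins with an independent uniform phase, and let $W$ mark their boundaries. Let the source equal $X_i$ throughout bin $i$. If $Y_i=1$, put a spike at an independent uniform position in that bin.

Put $p=\mathrm P(Y_i=1\mid X_{-\infty}^i,Y_{-\infty}^{i-1})$. At position $u$ in the bin, $\lambda$ equals $p/(1-pu)$ before the spike and $0$ after it. The bin therefore adds $-\log p$ to $\Lambda(\lambda)$ if it has a spike, and $-\log(1-p)$ otherwise. The same holds for $\lambda'$ with $X$ omitted from $p$. Assumption 2 holds because $\int_0^1\log\frac1{1-u}\,du<\infty$. Thus
$$\mathcal I=H(Y_0\mid Y_{-\infty}^{-1})-H(Y_0\mid Y_{-\infty}^{-1},X_{-\infty}^0).$$
So Theorem 1 gives a strongly consistent randomized estimator of the rate studied by Quinn et al., without their Markov and GLM assumptions.

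### 5.3 Sharpness of the moment condition

Take $W$ empty. For nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, let $\mathcal C_\Phi$ be the class of stationary ergodic pairs of spike trains for which $\lambda'$ exists and $\mathrm E\Phi(\lambda_0')<\infty$.

**Theorem 2** *An estimator that converges to $\mathcal I$ in probability for every pair in $\mathcal C_\Phi$ exists if and only if*
$$\liminf_{x\to\infty}\frac{\Phi(x)}{x\log x}>0. \tag{5}$$
*If (5) fails, no such estimator exists even for the subclass in which $\mathcal I\in\{0,1\}$, $\mathrm E\Phi(\lambda_0)<\infty$, and the intensities of $(X,Y)$ and of $Y$ alone depend only on the last nine time units.*

The proof is given in Appendix B.

### 5.4 Rate of convergence for GLM networks

– **Assumption 3:** $X$, $Y$ and the members of $W$ are distinct neurons of a stationary network (3). Each link $\psi_i:\mathbb R\to(0,\infty)$ is locally Lipschitz. Each kernel has bounded variation on $(0,\infty)$, and $|h_{ij}(t)|\le C(1+t)^{-\gamma}$ for some $C$ and some $\gamma>2$.

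The interactions may be arbitrarily strong. The estimator does not know $m$, $\gamma$, the links, the kernels or the refractory periods. Put
$$\kappa\triangleq\frac{\gamma}{3\gamma-2}<\frac12 .$$

**Lemma 3** *Under Assumption 3, for every set $V$ of neurons containing $Y$,*
$$T\widehat{\mathcal H}_{V,T}=\Lambda_T(\lambda^V)+O(T^\kappa\log^2T)\quad a.s.$$

**Lemma 4** *Under Assumption 3, $\sigma^2\triangleq\lim\operatorname{Var}(S_T)/T$ exists and is finite. The process $(S_{tT}-tT\mathcal I)/\sqrt T$, $0\le t\le1$, converges weakly to $\sigma$ times Brownian motion, and*
$$\limsup_{T\to\infty}\frac{|S_T-T\mathcal I|}{\sqrt{2T\log\log T}}=\sigma\quad a.s.$$
*Furthermore, $\sigma>0$ if and only if $\mathcal I>0$.*

These are proved in Appendices D and E, using the estimates of Appendix C.

**Theorem 3** *Let Assumption 3 hold.*

*(a) If $\mathcal I>0$, then $\sqrt T(\widehat{\mathcal I}_T-\mathcal I)$ converges in law to $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and*
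$$\limsup_{T\to\infty}\sqrt{\frac{T}{2\log\log T}}\;|\widehat{\mathcal I}_T-\mathcal I|=\sigma\quad a.s.$$

*(b) If $\mathcal I=0$, then $\widehat{\mathcal I}_T=O(T^{\kappa-1}\log^2T)=o(T^{-1/2})$ a.s.*

*(c) There are $c>0$ and a one-parameter family of networks satisfying Assumption 3, with common bounds, for which the following holds. For all $T\ge1$, every estimator errs by at least $cT^{-1/2}$ with probability at least $c$ on some member of the family.*

*Proof*

1. Lemma 3, applied to both recordings, gives
$$T\widehat{\mathcal I}_T=S_T+O(T^\kappa\log^2T)\quad a.s. \tag{6}$$
2. Since $\kappa<1/2$, part (a) follows from Lemma 4.
3. If $\mathcal I=0$, then $\lambda_0=\lambda_0'$ both $\mathrm P$-a.s. and $\nu$-a.e. So $S_T=0$ a.s., and (6) gives (b).
4. Part (c) is proved in Appendix F. ∎

### 5.5 Confidence intervals

Suppose that Assumption 3 holds and $\mathcal I>0$. The classical method of batch means then applies. Fix $q\ge2$, cut the recording into $q$ equal segments, and run the estimator on each. Let $\bar I$ and $\hat s$ be the mean and sample standard deviation of the results.

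By stationarity, the remainder in (6) is $o_{\mathrm P}(\sqrt T)$ on each segment. By Lemma 4, the $q$ normalized errors converge jointly to independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Hence the Student interval
$$\bar I\pm t_{q-1,\,0.975}\;\hat s/\sqrt q$$
has coverage tending to 95%.

## 6 Causal relationships in a network of spike trains

Quinn et al. call an influence *direct* when it survives causal conditioning on every subset of the other recorded processes. In terms of rates, draw an arrow from $X$ to $Y$ when $\mathcal I(X\to Y\|W)>0$ for every such subset $W$. Estimate this graph by drawing the arrow when all the corresponding estimates exceed $T^{-1/2}$.

**Corollary 1** *If the recorded neurons belong to a network satisfying Assumption 3, then almost surely the estimated graph is correct for all large $T$.*

*Proof* There are finitely many triples $(X,Y,W)$. By Theorem 3, each estimate tends to a positive limit if its rate is positive, and is $o(T^{-1/2})$ otherwise. ∎

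## 7 Future work

The minimization ranges over as many as $e^T$ predictors, and we report no numerical experiments. A fast search with the same guarantees is the main practical problem. We also do not know whether the condition $\gamma>2$ can be relaxed, or whether $\sigma^2$ is the smallest possible variance.

## 8 Conclusion

The directed information rate into an ergodic spike train can be estimated consistently without bins or a model, provided the intensity $\lambda'$ has a finite $x\log x$ moment. No weaker moment suffices. For the refractory GLM networks of Assumption 3, the same estimator attains the order $T^{-1/2}$ and identifies the direct influences among the recorded neurons.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1* Fix a finite partition defined by features and thresholds. On a cell $A$,
$$\inf_{v\in\mathbb Q,\ v>0}\{v\,\mathrm P(A)-\nu(A)\log v\}=\nu(A)-\nu(A)\log\frac{\nu(A)}{\mathrm P(A)} .$$
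The right side is read as $0$ if $\nu(A)=0$, and as $-\infty$ if $\mathrm P(A)=0<\nu(A)$.

Adding the feature–threshold pairs one at a time gives increasing partitions that generate $\mathcal F^V_{0-}$. Every table is measurable with respect to one of them. By continuity of relative entropy along generating partitions (Gray 2011), the sums $\sum_A\nu(A)\log(\nu(A)/\mathrm P(A))$ increase to $\mathrm E[\lambda_0^V\log\lambda_0^V]$ if $\nu\ll\mathrm P$ on $\mathcal F^V_{0-}$, and to $\infty$ otherwise. Summing over cells proves the lemma. ∎

*Proof of Lemma 2* Put $r=(\mu/\lambda^V)1\{\lambda^V>0\}$. Almost surely $\lambda^V>0$ at all spikes. So the process equals
$$\Big[\prod_{\text{spikes }s\in(0,t]}r_s\Big]\exp\Big\{\int_0^t(1-r_s)\lambda_s^V\,ds\Big\}\cdot\exp\Big\{-\int_0^t\mu_s1\{\lambda_s^V=0\}\,ds\Big\}.$$
The part before the last factor is a nonnegative local martingale (Brémaud 1981, Chapter VI, T2). The last factor is nonincreasing, and equals $1$ if $\mu$ vanishes wherever $\lambda^V$ does. This proves the martingale claims.

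Now weight these supermartingales by $e^{-\ell(\mu)}$. Apply the maximal inequality to finite sums, and let the sums exhaust the dictionary. This gives
$$\mathrm P\Big(\sup_{t,\mu}\{\Lambda_t(\lambda^V)-\Lambda_t(\mu)-\ell(\mu)\}>x\Big)\le e^{-x}.$$
Let $\xi$ be the positive part of the supremum. ∎

## Appendix B: Proof of Theorem 2

If (5) holds, every pair in $\mathcal C_\Phi$ satisfies Assumption 2, and Theorem 1 applies. Suppose that (5) fails.

**The processes.** A *level* $k$ consists of an integer $M_k$ and an interval $B_k\subset(0,1)$ of length $\varepsilon_k=56/\log M_k$. The intervals are disjoint.

Trials start at the points of a stationary renewal process with gaps $6+\mathrm{Exp}(1)$. They are i.i.d. and independent of their start times. A trial starting at $s$ runs as follows.

1. $Y$ fires at $s$.
2. With probability $1/2$, $Y$ fires at $s+Z$, where $Z$ is uniform on $(0,1)$.
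3. If that spike occurred and $Z\in B_k$, one of the $M_k$ equal subintervals of $(0,1)$ is chosen. Call it $J$. With probability $1/2$, $X$ fires at a uniform point of $s+1+J$. Independently, with probability $1/2$, $Y$ fires at a uniform point of $s+2+J$.

Call level $k$ *open* if $J$ is chosen uniformly and independently. Call it *keyed* if $J=f_k(Z)$ for a fixed step function $f_k$.

Every such pair is stationary and ergodic. Trial starts are exactly the spikes of $Y$ with no spike of $Y$ in the preceding three time units. So all intensities depend only on the last nine units.

Both $\lambda$ and $\lambda'$ are at most $1$, except on $s+2+J$, where they are at most $M_k$. Therefore
$$\max\{\mathrm E\Phi(\lambda_0),\mathrm E\Phi(\lambda_0')\}\le\Phi(1)+56\sum_k\frac{\Phi(M_k)}{M_k\log M_k}. \tag{7}$$

If all levels are keyed, the past of $Y$ determines $J$. Then $\lambda=\lambda'$ and $\mathcal I=0$.

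Suppose instead that exactly one level $k$ is open. A trial adds $\log M_k$ to $S_T$ if it reaches level $k$ and both final spikes occur. Otherwise it adds $0$. That event has probability $\varepsilon_k/8$, and trials occur at rate $1/7$. Hence $\mathcal I=\varepsilon_k\log M_k/56=1$.

**The diagonal argument.** Suppose that an estimator $\tilde I_T$ is consistent on the subclass. Set $T_0=1$. Assume that keyed levels $1,\dots,k-1$ and a time $T_{k-1}$ have been chosen. Since (5) fails and $\Phi$ is monotone, there is an integer $M_k$ with
$$\Phi(M_k)\le2^{-k}M_k\log M_k,\qquad\varepsilon_k\le2^{-k}/T_{k-1}.$$
Add level $k$ as an open level. The resulting pair has $\mathcal I=1$. So there is $T_k\ge T_{k-1}+1$ such that the event $A_k=\{\tilde I_{T_k}>1/2\}$ has probability at least $1-2^{-k}$. At most $T_k$ trials place spikes in $(0,T_k]$.

Divide $B_k$ into $R$ equal pieces. Choose $f_k$ at random, with an independent uniform value on each piece. Unless two trials have their $Z$ in the same piece, the resulting recording can be coupled to equal the open one. For $R\ge2^kT_k^2$, this exception has probability at most $2^{-k}$. Hence some fixed $f_k$ gives $A_k$ probability at least $1-2\cdot2^{-k}$. Key level $k$ with this function and continue.

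The pair with all levels keyed has $\mathcal I=0$, and it belongs to the subclass by (7). Levels after $k$ affect $(0,T_k]$ with probability at most $T_k\sum_{j>k}\varepsilon_j\le2^{-k}$. So for this pair $\mathrm P(A_k)\ge1-3\cdot2^{-k}$ for every $k$. This contradicts consistency. ∎

## Appendix C: Loss of memory in GLM networks

In Appendices C–E we work on the path space of the network, with its full filtration $\mathcal F_t$. Constants $C,c>0$ depend only on the network and may change from line to line. Put $\delta=\max_i\delta_i$.

Spikes of neuron $i$ are more than $\delta_i$ apart, and we consider only pasts with this property. Thus spikes of age at least $u$ contribute at most $C(1+u)^{1-\gamma}$ to the argument of any link. In particular, the arguments are bounded.

So there are $0<a\le b$ such that each intensity is $0$ during its neuron's refractory period and lies in $[a,b]$ otherwise. Taking conditional expectations, the same holds for $\lambda^{i,V}$, the intensity of neuron $i\in V$ given the past of $V$.

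For a past $\omega$ on $(-\infty,0]$, let $\mathrm P_\omega$ be the law of the future. Let $\mathrm P_\varnothing$ correspond to the empty past. Let $A_0$ be the event that no neuron fires in $(0,\delta]$, so that $\mathrm P_\omega(A_0)\ge e^{-mb\delta}$. Let $\rho(t)$ be the maximal correlation between $\mathcal F_0$ and the spikes after time $t$.

**Lemma 5** *For all pasts $\omega,\omega'$, as measures on the future:*

*(i) $\mathrm P_\omega\le C\,\mathrm P_\varnothing$, and $\mathrm P_\varnothing\le C\,\mathrm P$.*

*(ii) $\mathrm P_\omega(\,\cdot\cap A_0)\le C\,\mathrm P_{\omega'}$.*

*Moreover, $\rho(t)\le Ct^{-\alpha}$ with $\alpha=(\gamma-2)/4$. In particular, $\theta_1$ is ergodic.*

*Proof* Compare the likelihoods of a path on $(0,T]$ under $\omega$ and under $\varnothing$. At time $t$ the link arguments differ by at most $C(1+t)^{1-\gamma}$. Since $\gamma>2$, this bound is integrable, and its sum over the spikes of the path is bounded. The refractory indicators agree for $t>\delta$. So whenever both likelihoods are positive, their ratio lies in $[C^{-1},C]$, uniformly in $T$.

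A path possible under $\omega$ is possible under $\varnothing$. The converse holds if the path is in $A_0$, or if $\omega$ has no spike in $(-\delta,0]$. Such pasts have stationary probability at least $e^{-mb\delta}$. This gives (i) and (ii).

The last claim uses a coupling of the kind standard for chains with summable variations (Bressaud et al. 1999). Let $r>\max(\delta,1)$. If two pasts agree on $(-r,0]$, their refractory indicators agree in the future, and their link arguments differ by at most $C(r+t)^{1-\gamma}$. The same comparison shows that their futures are within $Cr^{2-\gamma}$ in total variation.

Let $d(t)$ be the supremum, over pairs of pasts, of the total variation distance between the laws of the spikes after $t$. By (ii), all the laws $\mathrm P_\omega$ on $(0,r]$ share a component of mass $c$, independent of $r$. Conditioning on the path up to time $r$ gives
$$d(t+r)\le(1-c)\,d(t)+c\,Cr^{2-\gamma}.$$
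Hence $d(kr)\le(1-c)^k+Cr^{2-\gamma}$. Taking $r=\sqrt t$ and $k=\lfloor\sqrt t\rfloor$ gives $d(t)\le Ct^{-2\alpha}$. The $\varphi$-mixing coefficient is at most $d(t)$, and $\rho\le2\sqrt\varphi$ (Bradley 2005). ∎

The next lemma controls the effect of forgetting the past when some neurons are hidden.

**Lemma 6** *Let $\bar\lambda^{i,V}$ be the intensity of neuron $i\in V$ given only the spikes of $V$ after time $0$. Put $D_T^{i,V}=\Lambda_T^i(\bar\lambda^{i,V})-\Lambda_T^i(\lambda^{i,V})$. Then $\mathrm E[(D_T^{i,V})^2\mid\mathcal F_0^V]\le C$ for all $T$.*

*Proof* Lemma 2, applied to neuron $i$, gives $\mathrm P(D_T^{i,V}<-x\mid\mathcal F_0^V)\le e^{-x}$. So the negative parts have conditional second moments at most $2$.

By the likelihood formula, $\sum_{i\in V}D_T^{i,V}$ is the log ratio of the conditional density of $V$ on $(0,T]$, given $\mathcal F_0^V$, to its unconditional density. By Lemma 5(i), this sum is at most $C$. Hence
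$$D_T^{i,V}\le C+\sum_{j\in V,\ j\ne i}(D_T^{j,V})^- ,$$
which bounds the positive part too. ∎

## Appendix D: Proof of Lemma 3

The lower bound is (4). For the upper bound, let $T=2^k$ be large, $\varepsilon=T^{-\kappa}$ and $K=\lceil\varepsilon^{-1/\gamma}\rceil$.

**1. A step network.** All its parameters will be multiples of $T^{-2}$.

By bounded variation, $(0,K]$ splits into $O(1/\varepsilon)$ intervals on whose interiors $h_{ij}$ oscillates by at most $\varepsilon$. Round the endpoints and one value from each interval. This gives a step kernel that vanishes beyond $K$. On $(0,K]$ it is within $2\varepsilon$ of $h_{ij}$, outside a set of lags of measure $O(\varepsilon^{-1}T^{-2})$.

Round each $\delta_i$ down to $\tilde\delta_i$. Let $L$ be the union of the exceptional sets of lags and the intervals $(\tilde\delta_i,\delta_i]$. Its measure is $O(1/T)$.

Extend each $\psi_i$ by constants outside a compact interval containing all its arguments. The extension is Lipschitz with values in $[a,b]$, after adjusting $a$ and $b$. Approximate it within $C\varepsilon$ by a step function with $O(1/\varepsilon)$ pieces and values in $[a,b+1]$.

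Call the resulting law $\mathrm Q$ and its full intensities $\tilde\lambda^i$. Its code length is $O(T^\kappa\log T)$.

**2. Divergence of the full network.** By stationarity, the probability that some spike has its lag in $L$ at time $t$ is $O(1/T)$. Outside that event and for $t>\delta$, the refractory indicators agree, and
$$|\tilde\lambda_t^i-\lambda_t^i|\le C\big(\varepsilon K+K^{1-\gamma}+(1+t)^{1-\gamma}\big)\le C\big(\varepsilon^{1-1/\gamma}+(1+t)^{1-\gamma}\big).$$
The three terms come from approximation, truncation, and the spikes before time $0$.

Since $\tilde\delta_i\le\delta_i$, we have $\lambda^i=0$ wherever $\tilde\lambda^i=0$. So the quantity $\lambda^i\log(\lambda^i/\tilde\lambda^i)-\lambda^i+\tilde\lambda^i$ is always bounded. It is at most $C(\tilde\lambda^i-\lambda^i)^2$ when the indicators agree. Integrating it gives, for the Kullback–Leibler divergence on $(0,T]$,
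$$\mathrm E\,\mathrm D(\mathrm P_\omega\|\mathrm Q)=\sum_{i=1}^m\mathrm E\big[\Lambda_T^i(\tilde\lambda^i)-\Lambda_T^i(\lambda^i)\big]\le C(1+T\varepsilon^{2-2/\gamma})\le CT^\kappa .$$

**3. Removing the hidden neurons.** Averaging over their pasts and marginalizing their futures can only decrease the divergence. Let $\mu^i$ be the $\mathrm Q$-intensity of neuron $i\in V$ given the past of $V$. The likelihood formula gives
$$\sum_{i\in V}\mathrm E\big[\Lambda_T^i(\mu^i)-\Lambda_T^i(\lambda^{i,V})\big]\le CT^\kappa .$$
Each term is nonnegative, by Lemma 2 and Jensen's inequality. The intensity $\mu$ belonging to $Y$ is a dictionary entry. Hence $R_t\triangleq\Lambda_t(\mu)-\Lambda_t(\lambda^V)$ satisfies $\mathrm ER_T\le CT^\kappa$.

**4. An almost sure bound.** The process $R$ is bounded on $[0,T]$. By Lemma 2 it is a submartingale with $\mathrm ER_T^-\le1$. Doob's inequality gives
$$\mathrm P\Big(\sup_{t\le T}R_t>k^2T^\kappa\Big)\le C/k^2 .$$
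By the Borel–Cantelli lemma, a.s. only finitely many of these events occur. For large $k$ and $t\in[T/2,T]$, we have $\ell(\mu)=O(T^\kappa\log T)\le t$. Therefore $t\widehat{\mathcal H}_{V,t}\le\Lambda_t(\lambda^V)+O(t^\kappa\log^2t)$. ∎

## Appendix E: Proof of Lemma 4

The increments of $S$ over intervals of length at most one are uniformly bounded, so integer times suffice. Put
$$U_n=S_n-n\mathcal I,\qquad s_n=\|U_n\|_2,\qquad e_n=\|\mathrm E[U_n\mid\mathcal F_0]\|_2 .$$

We use the following known result. Let $U_n$ be the partial sums of a centered, square integrable, adapted, stationary ergodic sequence, with $e_n=O(n^{1/2-\eta})$ for some $\eta>0$. Then $s_n^2/n$ has a finite limit $\sigma^2$ and the weak invariance principle holds (Peligrad and Utev 2005). The law of the iterated logarithm also holds, with constant $\sigma$ (Zhao and Woodroofe 2008).

The doubling arguments below follow Ibragimov (1975).

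**1. Two inequalities.** By Lemma 6, applied to both recordings, $U_n$ is within $C$ in $L^2$ of a centered function of the spikes in $(0,n]$. Also $|U_n-U_n\circ\theta_g|\le Cg$ for integers $g\ge1$. Hence
$$e_n\le\rho(g)\,s_n+Cg. \tag{8}$$
Since $U_{2n}=U_n+U_n\circ\theta_n$, we have $|s_{2n}^2-2s_n^2|\le2s_ne_n$. Therefore
$$|s_{2n}-\sqrt2\,s_n|\le\sqrt2\,\big(\rho(g)\,s_n+Cg\big). \tag{9}$$

**2. The limit theorems.** Choose $g$ so that $1+\rho(g)\le2^{\alpha/8}$. Iterating (9) gives $s_n=O(n^{1/2+\alpha/8})$ for powers of two. Binary expansion and the triangle inequality extend this to all $n$.

Now take $g=\lceil n^{1/4}\rceil$ in (8). By Lemma 5, $e_n=O(n^{1/2-\alpha/8}+n^{1/4})$, so the quoted result applies.

If $\mathcal I=0$, then $S_n=0$ and $\sigma=0$. It remains to show that $\sigma=0$ forces $\mathcal I=0$.

**3. If $\sigma=0$, then $s_n$ is bounded.** Suppose it is not. With $C$ as in (9), choose $g_0$ with $\rho(g_0)\le1/20$, and $n_0$ with $s_{n_0}\ge20Cg_0$. Put $n_k=2^kn_0$. By induction, (9) gives
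$$s_{n_{k+1}}\ge0.9\sqrt2\,s_{n_k}\ge\tfrac54\,s_{n_k}.$$
Apply (9) again, now with $g=\lceil(9/8)^k\rceil$. For some $r<1$,
$$\frac{s_{n_{k+1}}}{\sqrt2\,s_{n_k}}\ge\max\{0.9,\ 1-Cr^k\}.$$
The product of these lower bounds is positive. So $\sigma>0$, a contradiction.

**4. If $s_n$ is bounded, then $U_n$ is uniformly bounded.** We use the coboundary construction of Leonov (1961). The variables $G_j=j^{-1}\sum_{n=1}^jU_n\circ\theta_{-n}$ are centered, $\mathcal F_0$-measurable and bounded in $L^2$. They satisfy
$$G_j\circ\theta_1-G_j=U_1-j^{-1}\,U_j\circ\theta_{-j}.$$
A weak subsequential limit $G$ is therefore centered and $\mathcal F_0$-measurable, and $U_n=G\circ\theta_n-G$.

We claim that
$$\mathrm E\big[1_{A_0}|U_n|\ \big|\ \mathcal F_0\big]\le C. \tag{10}$$
Write $U_n$ as a function of the future plus the difference of the two terms $D_n^{Y,V}$ from Lemma 6. The function of the future is bounded in $L^2$, so Lemma 5(i) bounds its contribution.

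Each $D_n^{Y,V}$ depends on the past only through the past of $V$. Apply Lemma 5(ii), and average $\omega'$ over its conditional law given the past of $V$. This gives
$$\mathrm E\big[1_{A_0}|D_n^{Y,V}|\ \big|\ \mathcal F_0\big]\le C\,\mathrm E\big[|D_n^{Y,V}|\ \big|\ \mathcal F_0^V\big]\le C,$$
which proves (10).

Multiply the identity $G=G\circ\theta_n-U_n$ by $1_{A_0}$, condition on $\mathcal F_0$, and average over $n\le j$. By ergodicity, the averages of $G\circ\theta_n$ tend to $0$ in $L^2$. So $|G|\,\mathrm P(A_0\mid\mathcal F_0)\le C$. Since $\mathrm P(A_0\mid\mathcal F_0)\ge e^{-mb\delta}$, the function $G$ is bounded. Thus $|U_n|\le C$ for all $n$.

**5. Conclusion.** The intensities $\lambda$ and $\lambda'$ have the same zeros. By Lemma 2, $e^{-S_t}$ is a local martingale. It is bounded on bounded intervals, so
$$1=\mathrm Ee^{-S_n}\le e^{C-n\mathcal I}\quad\text{for all }n .$$
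Therefore $\mathcal I=0$. ∎

## Appendix F: Proof of Theorem 3(c)

Take two neurons with refractory period $1$. Neuron $X$ has link $1$ and no inputs. Neuron $Y$ has link $e^u$ and the single kernel $\beta1_{(0,1]}$ from $X$, where $\beta\in[0,1]$. The network regenerates after a unit of silence, so it has a stationary law $\mathrm P^\beta$. The constants of Lemma 5 are uniform in $\beta$.

Clearly $\mathcal I(0)=0$. Now let $\beta=1$. Condition on $\mathcal F_{-2}$ and on $Y$ being silent in $(-2,0)$. Then $X$ may or may not fire in $[-1,0)$, each with positive probability. So $\lambda_0$ takes both values $1$ and $e$, and is not determined by the past of $Y$. Hence $\mathcal I(1)>0$.

Put $n=\lceil\sqrt T\rceil$. Among the multiples of $1/n$ in $[0,1]$ there are neighbors $\beta,\beta'$ with $|\mathcal I(\beta)-\mathcal I(\beta')|\ge\mathcal I(1)/n$. By Lemma 5(i), on $(0,T]$,
$$\mathrm D(\mathrm P^\beta\|\mathrm P^{\beta'})\le C+\mathrm E^\beta\log\frac{d\mathrm P^\beta_\varnothing}{d\mathrm P^{\beta'}_\varnothing}\le C+CT(\beta-\beta')^2\le C .$$
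The second inequality holds because, after time $1$, the intensities do not depend on the spikes before time $0$.

Any test between two laws with divergence at most $C$ errs with probability at least $e^{-C}/4$ under one of them (Tsybakov 2009, Theorem 2.2). So under $\beta$ or $\beta'$, any estimator errs by at least $\mathcal I(1)/(2n)$ with at least that probability. ∎
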